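# Aggregation Removes the Gaussian Assumption: Exact Learning of One-hidden-layer Graph Neural Networks under Unknown Feature Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for graph neural networks (GNNs) assume Gaussian node features and treat the edges as a source of statistical dependence. We show that the edges make the Gaussian assumption unnecessary. Consider a one-hidden-layer GNN whose node features are independent and centered, with a common covariance and bounded sixth moments. The feature distributions are otherwise arbitrary and unknown, and they may be discrete. We give a polynomial-time algorithm that recovers the ground-truth weights once the effective degree of the graph exceeds a threshold. The threshold depends on the moment bound and the condition number, but not on the dimension, the width or the target accuracy. For ReLU regression, the error bound halves in every iteration, and the number of labels is nearly linear in the dimension. For sigmoid classification, the error decays at the parametric rate up to logarithms. We also prove that a threshold is necessary. Under a standard pseudorandomness assumption, the same regression problem is intractable when there are no edges, and whenever the degree is below a fixed power of the condition number.

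## 1. Introduction

A GNN aggregates the features in the neighborhood of a node before applying its filters (Kipf & Welling, 2017). Zhang et al. (2020) studied its generalization through model estimation: the labels come from a ground-truth GNN, and a learner that finds the ground-truth weights predicts correctly at every node. They analyzed tensor initialization followed by accelerated gradient descent, assuming standard Gaussian features. In their bounds the graph is a cost, since a larger degree calls for more labels.

The Gaussian assumption comes from the theory of ordinary neural networks (NNs), where it turns label moments into low-rank tensors (Zhong et al., 2017; Fu et al., 2020). It is also the main obstacle to applying that theory, because node features such as word counts and categorical attributes are far from Gaussian. The known relaxations need other strong structure, such as a density whose score functions are available (Janzamin et al., 2015; Gao et al., 2019), a Gaussian mixture (Li et al., 2022), or a symmetric distribution together with many outputs (Ge et al., 2019). Some restriction is unavoidable for NNs, since learning one hidden layer under general distributions is hard under cryptographic assumptions (Daniely & Vardi, 2021).

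A GNN has structure that an NN lacks. Its hidden layer receives a sum of independent vectors, and the learner sees the summands. We ask whether this structure can replace the distributional assumption. The central limit theorem alone does not settle the question. At a fixed degree, the aggregated feature may take only polynomially many values. Its moments then have a bias that does not shrink with more data and can accumulate over the filters.

**Contributions.** To our knowledge, this paper gives the first polynomial-time recovery guarantee for GNNs with many filters under moment conditions alone. The algorithm repeatedly cancels the bias of the moments using its current estimate. Two results make this work at a degree independent of the width and the dimension. One is a normal approximation in the tensor nuclear norm that is Lipschitz in the filter. The other is a tensor decomposition whose total error is proportional to the nuclear norm of the perturbation. A hardness theorem then shows that the degree needed for efficient regression is polynomial in the condition number, from above and from below.

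Section 2 formulates the problem and Section 3 describes the algorithm. Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The nuclear norm $\|T\|_*$ of a tensor is the infimum of $\sum_i|c_i|$ over representations $T=\sum_i c_i\,u_{i1}\otimes\cdots\otimes u_{ik}$ with unit vectors $u_{ij}$. The largest spectral norm of a matrix flattening of $T$ is $\|T\|_\square$, so that $|\langle S,T\rangle|\le\|S\|_\square\|T\|_*$. A dot in $T(\cdot,u,u,u)$ marks a free mode, and $T[U]$ is the matrix obtained by contracting all but the first two modes with a tensor $U$. Projections onto convex sets are in the Frobenius norm. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 2. Problem Formulation

Consider an undirected graph with $N$ nodes, maximum degree $\delta$ and minimum degree $\delta_{\min}$. Let $\tilde A$ be its adjacency matrix with self-loops and $D$ the corresponding degree matrix. The aggregation matrix is $A=D^{-1/2}\tilde AD^{-1/2}$, with rows $a_n^T$. The learner observes $A$, the feature matrix $X=[x_1,\dots,x_N]^T\in\mathbb R^{N\times d}$, and the labels $y_n$ of a fixed set $\Omega$ of nodes. The *effective degree* is
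$$m=\min_{n\in\Omega}\ \|a_n\|^2/\|a_n\|_\infty^2 .$$

**Assumption 1.** The features $x_n$ are independent, with mean zero and a common covariance $\Sigma\succ0$. For some $L\ge1$ and all $n$ and $u$,
$$\|\langle u,x_n\rangle\|_{L^6}\le L\,\|\langle u,x_n\rangle\|_{L^2}.$$

The features need not be identically distributed or symmetric, and their coordinates may be dependent. For example, 6-wise independent signs have $L\le2$ and can be supported on $O(d^3)$ points.

**Assumption 2.** The ground-truth filters $W^*=[w_1^*,\dots,w_K^*]\in\mathbb R^{d\times K}$, $K\le d$, are such that the singular values of $\Sigma^{1/2}W^*$ lie in $[b/\kappa,\,b]$.

For *regression*, $\phi(t)=\max\{t,0\}$ and
$$y_n=\frac1K\sum_{j=1}^Ks_j\,\phi(a_n^TXw_j^*)+\xi_n .\tag{1}$$
The signs $s_j\in\{\pm1\}$ are unknown. The noise terms are centered, independent of each other and of $X$, and satisfy $\|\xi_n\|_{L^4}\le\varsigma b\|a_n\|$. The model of Zhang et al. (2020) has $s_j=1$ and $\varsigma=0$.

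For *binary classification*, $\phi(t)=1/(1+e^{-t})$, and the labels $y_n\in\{0,1\}$ are independent given $X$, with
$$\Pr\{y_n=1\mid X\}=\frac1K\sum_{j=1}^K\phi(a_n^TXw_j^*).\tag{2}$$
The sigmoid is not homogeneous, so we also fix $0<\vartheta\le1\le B$ with $\vartheta\le b\|a_n\|\le B$ for all $n\in\Omega$.

The learner knows $K$ and the bounds $L,b,\kappa,\varsigma,\vartheta,B$. Its error is
$$\operatorname{err}(\widehat W)=\min_\pi\frac1b\sum_{j=1}^K\big\|\Sigma^{1/2}(\widehat w_{\pi(j)}-w_j^*)\big\|,$$
where in regression the permutation $\pi$ must also match the signs. On fresh features, the output of the learned model at any node $n$ is within $b\|a_n\|\operatorname{err}(\widehat W)/K$ of the ground-truth output in $L^2$. This includes unlabeled nodes of low degree.

## 3. Proposed Learning Algorithm

Algorithm 1 has three components: cross-neighbor moments, a correction of their bias, and a stable tensor decomposition.

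**Normalization.** A closed neighborhood meets at most $(1+\delta)^2$ closed neighborhoods. We can therefore greedily select $\lfloor|\Omega|/(1+\delta)^2\rfloor$ labeled nodes with disjoint neighborhoods. For $\delta\ge1$, these neighborhoods cover at most half of the graph. Let $\widehat\Sigma$ be the average of $x_nx_n^T$ over the uncovered nodes, or let $\widehat\Sigma=\Sigma$ if the covariance is known.

Replace each $x_n$ by $\widehat\Sigma^{-1/2}x_n$, and set
$$z_n=\frac{X^Ta_n}{\|a_n\|},\qquad w_j=\frac{\widehat\Sigma^{1/2}w_j^*}{2b},\qquad\theta_n=2b\|a_n\|.$$
Both models now take the form
$$Y_n=\sum_js_j\,\psi_n(\langle w_j,z_n\rangle)+\langle\ell,z_n\rangle+\xi_n',\qquad\mathbb E[\xi_n'\mid X]=0.\tag{3}$$

- In regression, $Y_n=2Ky_n/\theta_n$, $\psi_n(t)=|t|$ and $\ell=\sum_js_jw_j$.
- In classification, $Y_n=K(y_n-\frac12)/\theta_n^5$, $\psi_n(t)=(\phi(\theta_nt)-\frac12)/\theta_n^5$, $s_j=1$ and $\ell=0$.

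**Cross-neighbor moments.** Let $k\in\{2,4,5\}$ and $m\ge10$. Each neighbor of $n$ carries at most a fraction $1/m$ of $\|a_n\|^2$. Hence the neighborhood splits into groups $I_1,\dots,I_k$ that carry fractions $\alpha_i^2\ge1/(2k)$. Define
$$g_i=\sum_{u\in I_i}\frac{A_{nu}x_u}{\alpha_i\|a_n\|},\qquad H_n^{(k)}=\frac{\operatorname{Sym}(g_1\otimes\cdots\otimes g_k)}{\alpha_1\cdots\alpha_k},$$
where $\operatorname{Sym}$ averages over permutations of the modes. The $g_i$ are independent, and $z_n=\sum_i\alpha_ig_i$.

Let $\Gamma_k(w)$ be the value that $\mathbb E[\psi_n(\langle w,z_n\rangle)H_n^{(k)}]$ would have if the $g_i$ were standard Gaussian. Gaussian integration by parts shows that it is a multiple of $w^{\otimes k}$. In regression, with $c_0=\sqrt{2/\pi}$,
$$\Gamma_2(w)=c_0\frac{w^{\otimes2}}{\|w\|},\qquad\Gamma_4(w)=-c_0\frac{w^{\otimes4}}{\|w\|^3}.\tag{4}$$
In classification we average over the current batch of nodes. Then $\Gamma_5(w)=\Lambda(\|w\|)(w/\|w\|)^{\otimes5}$, where $\Lambda$ is the increasing function given in Appendix B.

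**Moment correction.** An iterate consists of a vector $\widehat\ell$ and a list $\mathcal W$ of signed filters $(s,w)$ with $\|w\|\le1$. The true list is $\mathcal W^*=\{(s_j,w_j)\}$. Put $\Gamma_k(\mathcal W)=\sum_{(s,w)\in\mathcal W}s\,\Gamma_k(w)$. The residual and the *corrected moment* of a fresh batch are
$$r_n=Y_n-\sum_{(s,w)\in\mathcal W}s\,\psi_n(\langle w,z_n\rangle)-\langle\widehat\ell,z_n\rangle,\qquad M_k=\Gamma_k(\mathcal W)+\operatorname*{avg}_n\mathbb E\big[r_nH_n^{(k)}\big].\tag{5}$$
If $\mathcal W=\mathcal W^*$, then $M_k=\Gamma_k(\mathcal W^*)$ for every feature distribution. The algorithm seeks this fixed point, following the defect-correction principle of numerical analysis (Stetter, 1978). Each expectation is estimated on its own batch by the truncated average of Lemma 3.

> **Algorithm 1: Moment correction**
>
> 1. Normalize the data. Take $(k,R)=(4,(3\kappa)^3)$ for regression and $(k,R)=(5,(2B\kappa)^C)$ for classification. Set $\rho_t=K2^{-t}$ and $t_{\max}=\lceil\log_2(60\kappa K/\varepsilon)\rceil$. Set $\gamma=R^{-C_1}/2$ for a large absolute constant $C_1$.
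> 2. Split the selected nodes into $4t_{\max}$ equal batches. Start from $\mathcal W^{(0)}=\emptyset$ and $\widehat\ell^{(0)}=0$.
> 3. For $t=0,\dots,t_{\max}-1$, with $\Delta=\gamma\rho_t$:
>    - Compute an estimate $T$ of $M_k$. In regression use Subroutine 1. In classification estimate the whole tensor to nuclear-norm accuracy $\Delta$.
>    - Apply Subroutine 2 to $T$. Write each nonzero output as $\lambda u^{\otimes k}$ with $\|u\|=1$, taking $\lambda>0$ if $k=5$.
>    - Form $\mathcal W^{(t+1)}$ from the filters $(-\operatorname{sign}\lambda,\ \min\{1,|\lambda|/c_0\}u)$ in regression, or $(1,\ \Lambda^{-1}(\min\{\lambda,\Lambda(1)\})u)$ in classification.
>    - In regression, obtain $\widehat\ell^{(t+1)}$ by adding to $\widehat\ell^{(t)}$ an estimate of $\operatorname{avg}_n\mathbb E[r_nz_n]$, using the residuals of iterate $t$.
> 4. In regression, fit $\widehat\ell$ by least squares as $\sum_jc_j\widehat w_j$, and multiply each $\widehat w_j$ by $\widehat s_j\operatorname{sign}(c_j)$.
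> 5. Return the signs and the filters $2b\widehat\Sigma^{-1/2}\widehat w_j$.

Subroutine 1 keeps the number of labels nearly linear in $d$.

> **Subroutine 1: Moment estimation**
>
> 1. Estimate $M_2$ to spectral accuracy $\Delta/K$. Let $\Pi_1$ project onto the top $\min\{2K,d\}$ left singular vectors of the estimate.
> 2. Estimate $M_4(I,\Pi_1,\Pi_1,\Pi_1)$ to spectral accuracy $\Delta/K$, as a matrix with $d$ rows and at most $8K^3$ columns. Let $\Pi_2$ project onto the column space of the estimate.
> 3. Return an estimate of $M_4(\Pi_2,\Pi_2,\Pi_2,\Pi_2)$ with nuclear-norm accuracy $\Delta$.

**Stable decomposition.** In the first iterations $\Delta$ is proportional to $K$, so the error may destroy many components and create false ones. Subroutine 2 limits the total damage. Its clipping and random contraction follow Ma et al. (2016) and Schramm & Steurer (2017). Whitening and power iteration are as in Anandkumar et al. (2014).

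> **Subroutine 2: Stable tensor decomposition**
>
> 1. Let $\Psi(Z)=\sum_i\min\{\mu_i(Z),R^{-2}\}$, where the $\mu_i$ are the eigenvalues. Maximize the concave function $\Psi(T[U])$ over $\|U\|_\square\le R^{k-1}$. Project the optimal $T[U]$ onto $\{\|Z\|\le R^k\}$. Obtain $Q$ by applying $f_1$ to its eigenvalues, where $f_1(t)=\min\{R^6t,t^{-1/2}\}$ for $t>0$ and $f_1(t)=0$ otherwise.
> 2. Project $T$ onto $\{\|\cdot\|_\square\le R\}$, multiply its first two modes by $Q$, and flatten it to a $d^2\times d^{k-2}$ matrix $F$. Apply $f_2(t)=\min\{1,R^{18}t\}$ to the eigenvalues of $FF^T$. Obtain $P$ by projecting the result onto the symmetric 4-tensors with $\|\cdot\|_\square\le1$.
> 3. Set $c_1=10^{-5}$ and $\zeta=\min\{c_1/100,\sqrt{\Delta/K}\}$. For failure probability $p'$, repeat the following $(2d)^C\log(2/p')$ times. Draw a matrix $G$ with independent standard Gaussian entries, and let $x^0$ be a top unit eigenvector of $P[G]$. Obtain $x$ from $x^0$ by $\lceil\log_2(1/\zeta)\rceil$ steps of $x\mapsto P(\cdot,x,x,x)/\|P(\cdot,x,x,x)\|$. Accept $x$ if
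>    - (i) $\|x-x^0\|\le1/40$,
>    - (ii) $P(x,x,x,x)\ge1-c_1$, and
>    - (iii) its projection onto the span of the previously accepted vectors has norm at most $c_1$.
> 4. Form the matrix whose columns are the accepted vectors, clip its singular values at 1, and multiply it on the left by $Q$. For each resulting column $\widehat v$, put $q=T(\cdot,\widehat v,\dots,\widehat v)$ and output $q^{\otimes k}/\langle q,\widehat v\rangle^{k-1}$, or zero if the denominator vanishes.

## 4. Main Theoretical Results

Theorems 1 and 2 give the guarantees for regression and classification, and Theorem 3 gives the lower bound. Their content is as follows.

**1. Exact recovery at constant degree.** For fixed $L$ and $\kappa$, one fixed degree suffices for all dimensions, widths and accuracies. The aggregated features remain non-Gaussian, but this causes no error floor.

**2. Global linear convergence.** The algorithm starts from the empty network, and its error bound halves in every iteration. In noiseless regression the number of labels is nearly linear in $d$ and polylogarithmic in $1/\varepsilon$.

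**3. The edges are necessary.** Under a pseudorandomness assumption, Assumptions 1 and 2 do not make the problem tractable at low degree. A larger degree raises our label bound polynomially, but it can lower the running time from superpolynomial to polynomial.

The graph enters only through $\delta$ and $m$, which are related as follows.

**Lemma 1.** *We have $(1+\delta_{\min})^2/(1+\delta)\le m\le1+\delta$. In particular, $m=1+\delta$ on a regular graph.*

Theorems 1 and 2 also hold, with the same proofs, for any known $A$ with at most $1+\delta$ nonzero entries in each row and column. For mean or sum aggregation, $m$ is the size of the smallest labeled closed neighborhood.

### 4.1 Formal theoretical guarantees

Let $\operatorname{dist}(\mathcal W,\mathcal W^*)$ be the least cost of a partial matching between filters of equal sign. Each unmatched filter on either side costs 1. A matched pair costs $\min_\pm\|w\pm w_j\|$ in regression and $\|w-w_j\|$ in classification. Running times count real arithmetic operations, with eigendecompositions and bounded semidefinite programs of polynomial size as primitives.

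**Theorem 1 (Regression).** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold in model (1), and let $\varepsilon,p\in(0,1)$. Suppose that*
$$m\ge(2L\kappa)^C,\qquad|\Omega|\ge(1+\delta)^2(2KL\kappa)^C\Big(1+\frac{\varsigma^2}{\varepsilon^2}\Big)\,d\,\log^3\frac{2d}{p\varepsilon}.$$
*If $\Sigma$ is unknown, suppose also that the graph has $N\ge(2L\kappa)^Cd^2/p$ nodes, labeled or not. Then with probability at least $1-p$, Algorithm 1 satisfies*
$$\operatorname{dist}(\mathcal W^{(t)},\mathcal W^*)\le K2^{-t}\quad(0\le t\le t_{\max}),\qquad\operatorname{err}(\widehat W)\le\varepsilon.\tag{6}$$
*Its running time is polynomial in $N$ and $d$.*

**Theorem 2 (Classification).** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold in model (2), and let $\varepsilon,p\in(0,1)$. Suppose that*
$$m\ge(2LB\kappa)^C,\qquad|\Omega|\ge(1+\delta)^2\Big(\frac{2dLB\kappa}{\vartheta}\Big)^C\frac1{\varepsilon^2}\log^3\frac2{p\varepsilon}.$$
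*If $\Sigma$ is unknown, suppose also that $N\ge(2LB\kappa)^Cd^2/p$. Then (6) holds with probability at least $1-p$, and the running time is polynomial in $N$ and $d$.*

The lower bound uses the existence of local pseudorandom generators with polynomial stretch, in the form assumed by Daniely & Vardi (2021).

**Assumption 3.** For every $s>1$ there are a constant $k$ and a predicate $\mathsf P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $\omega\in\{0,1\}^\nu$ uniformly, and draw $\nu^s$ independent uniform $k$-tuples $S_i$ of distinct indices. No probabilistic polynomial-time algorithm distinguishes the pairs $(S_i,\mathsf P(\omega_{S_i}))$ from the same tuples paired with independent fair bits, with advantage greater than $1/3$.

**Theorem 3 (Necessity of the degree).** *Under Assumption 3, there is an absolute constant $C_0$ such that the following task is impossible for every fixed $\delta\ge0$.*

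*The learner chooses a $\delta$-regular graph and may read any features and labels. The data follow (1) with $s_j=1$, no noise, i.i.d. features, $L=C_0$ and $\kappa=C_0(1+\delta)^2$. In time $\operatorname{poly}(d,K,b,1/\varepsilon)$ and with probability $0.9$, the learner must output a polynomial-time predictor with root-mean-square error at most $\varepsilon$ on a fresh neighborhood.*

*This holds even if the learner knows the feature distribution and the predictor is not a GNN.*

Fix any $L\ge C_0$. On regular graphs, regression is thus intractable when $1+\delta\le\sqrt{\kappa/C_0}$, and tractable when $1+\delta\ge(2L\kappa)^C$.

### 4.2 Comparison with existing works

Zhang et al. (2020) is the closest work on GNNs. Their label bound is of order $(1+\delta^2)\operatorname{poly}(K)\,d$ up to logarithms, for standard Gaussian features. It also contains the product of the ratios $\sigma_j(W^*)/\sigma_K(W^*)$ of singular values, which can be exponential in $K$ at fixed $\kappa$. Theorem 1 keeps their dependence on $\delta$ and $d$, removes this product, allows signs and noise, and needs only Assumption 1. On the other hand, their results are stated for all degrees, their iterations are much cheaper, and their classification bound is linear in $d$.

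Among results for NNs, the methods of Janzamin et al. (2015) and Li et al. (2022) use derivatives of the input density, and Gao et al. (2019) estimate them. Our features need not have a density. Ge et al. (2019) need symmetric inputs and at least as many outputs as hidden units, whereas we observe one scalar label per node. Diakonikolas et al. (2026) and Zheng (2026) learn positive ReLU networks in polynomial time with no condition number, but under Gaussian inputs. Theorem 3 shows that such a guarantee cannot extend to all distributions in Assumption 1 at any fixed degree.

Theorem 3 builds on the encoding of a local predicate by ReLUs due to Daniely & Vardi (2021). Daniely et al. (2023) proved hardness for networks with smoothed, non-degenerate weights. Our construction keeps both $L$ and $\kappa$ independent of the dimension and the width, and it survives aggregation.

Schramm & Steurer (2017) decompose orthogonal 4-tensors under an error of small spectral norm. Our iteration needs a different guarantee. The error may have large spectral norm, no whitening matrix is given, and the sum of the component errors must be linear in the perturbation.

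## 5. Conclusion

Aggregation over a constant number of neighbors makes a well-conditioned one-hidden-layer GNN exactly learnable under moment conditions alone. Without aggregation, the same regression problem is hard under Assumption 3.

These results concern polynomial-time learnability. The exponents in our proofs are large, and we report no experiments. The analysis needs independent, centered features and filters without biases. It remains open to find the exact exponent of the degree threshold, to allow features that are correlated along edges, and to decide whether gradient descent achieves the same guarantee.

## References

- Anandkumar, A., Ge, R., Hsu, D., Kakade, S. M., and Telgarsky, M. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
- Christ, M. and Kiselev, A. Maximal functions associated to filtrations. *J. Funct. Anal.*, 2001.
- Daniely, A., Srebro, N., and Vardi, G. Computational complexity of learning neural networks: smoothness and degeneracy. *NeurIPS*, 2023.
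- Daniely, A. and Vardi, G. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- Diakonikolas, I., Diakonikolas, J., Wang, P., and Zarifis, N. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
- Fu, H., Chi, Y., and Liang, Y. Guaranteed recovery of one-hidden-layer neural networks via cross entropy. *IEEE Trans. Signal Process.*, 2020.
- Gao, W., Makkuva, A. V., Oh, S., and Viswanath, P. Learning one-hidden-layer neural networks under general input distributions. *AISTATS*, 2019.
- Ge, R., Kuditipudi, R., Li, Z., and Wang, X. Learning two-layer neural networks with symmetric inputs. *ICLR*, 2019.
- Janzamin, M., Sedghi, H., and Anandkumar, A. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.
- Kipf, T. N. and Welling, M. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
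- Li, H., Zhang, S., and Wang, M. Learning and generalization of one-hidden-layer neural networks, going beyond standard Gaussian data. *CISS*, 2022.
- Ma, T., Shi, J., and Steurer, D. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
- Schramm, T. and Steurer, D. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.
- Stetter, H. J. The defect correction principle and discretization methods. *Numer. Math.*, 1978.
- Tropp, J. A. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- Zhang, S., Wang, M., Liu, S., Chen, P.-Y., and Xiong, J. Fast learning of graph neural networks with guaranteed generalizability: one-hidden-layer case. *ICML*, 2020.
- Zheng, Z. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
- Zhong, K., Song, Z., Jain, P., Bartlett, P. L., and Dhillon, I. S. Recovery guarantees for one-hidden-layer neural networks. *ICML*, 2017.

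## A. Proof of Theorem 1

We first record the effect of normalization. Let $\Sigma'=\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}$ and $\eta=\|\Sigma'-I\|$. Independence and Assumption 1 give
$$\mathbb E\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_F^2\le2L^4d^2/N.$$
The eigenvalues of $\Sigma'$ are the reciprocals of those of $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$. By Markov's inequality, with probability $1-p/2$ we have $\eta\le(2L\kappa)^{-C'}\le1/8$. Here $C'$ can be made as large as needed by increasing $C$ in the theorem.

We condition on such a $\widehat\Sigma$, which is independent of all batches. The singular values of $W=[w_1,\dots,w_K]$ then lie in $[1/(3\kappa),1]$. By the Marcinkiewicz–Zygmund inequality, every combination $g=\sum_uc_ux_u$ with $\sum_uc_u^2\le1$ satisfies
$$\|\langle e,g\rangle\|_{L^6}\le CL\|e\|\quad\text{for all }e.\tag{7}$$
This applies to $z_n$ and to each $g_i$.

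Throughout the appendices, $x\lesssim y$ means $x\le R^Cy$. We write $\Pi^*$ for the projector onto the range of $W$. The dual basis is $V=[v_1,\dots,v_K]=W(W^TW)^{-1}$, so that $\langle w_i,v_j\rangle=\mathbf 1\{i=j\}$ and $\|V\|\le R$.

The proof has three steps. Lemma 2 bounds the bias of the corrected moment by a small multiple of the current error. Lemmas 3 and 4 control the sampling error. Lemma 5 converts the error in the moment into an error in the filters.

**Lemma 2.** *Let $\beta=L^5m^{-1/2}+\eta\le1/2$, $m\ge10$ and $k\in\{2,4\}$. The map*
$$\mathcal D_n(w)=\mathbb E\big[|\langle w,z_n\rangle|\,H_n^{(k)}\big]-\Gamma_k(w)$$
*is even, vanishes at $0$, and satisfies $\|\mathcal D_n(w)-\mathcal D_n(w')\|_*\le CL^5\beta^{1/42}\|w-w'\|$.*

**Lemma 3.** *Let $S_1,\dots,S_n$ be independent random matrices with at most $d'$ rows and columns. Suppose $\mathbb E(u^TS_iv)^2\le\sigma^2$ for all unit $u,v$. Then with probability $1-p'$,*
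$$\Big\|\frac1n\sum_iS_i\mathbf 1\{\|S_i\|\le\sigma\sqrt{nd'}\}-\frac1n\sum_i\mathbb ES_i\Big\|\le C\sigma\sqrt{\frac{d'}n}\,\log\frac{2d'}{p'}.$$

**Lemma 4.** *Suppose $\operatorname{dist}(\mathcal W,\mathcal W^*)\le\rho$ and $\|\widehat\ell-\ell\|\le8\rho$. Suppose also that $\|M_k-\Gamma_k(\mathcal W^*)\|_*\le\Delta\le\rho$ for $k=2,4$ on every batch. If each batch has at least*
$$(2KL)^C\Big(\frac{\rho+\varsigma}{\Delta}\Big)^2d\,\log^2\frac{2d}{p'}\tag{8}$$
*nodes, then with probability $1-p'$, Subroutine 1 returns a symmetric $T$ with $\|T-\Gamma_4(\mathcal W^*)\|_*\lesssim\Delta$.*

**Lemma 5.** *Let $k\in\{4,5\}$, $R\ge2$ and $T^*=\sum_{j=1}^K\lambda_jw_j^{\otimes k}$. Suppose the singular values of $W$ lie in $[1/R,1]$ and $1/R\le|\lambda_j|\le R$. Let $T$ be symmetric with $\|T-T^*\|_*\le\Delta$, where $\Delta>0$ is arbitrary. With probability $1-p'$, the outputs $\widehat T_i$ of Subroutine 2 have a partial matching to the components of $T^*$ such that*
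$$\#\{\text{unmatched outputs and components}\}+\sum_{(i,j)\text{ matched}}\|\widehat T_i-\lambda_jw_j^{\otimes k}\|_F\lesssim\Delta .$$

Lemmas 2–4 are proved in Appendices A.1–A.3, and Lemma 5 in Appendix E.

*Proof of Theorem 1.* We show by induction that
$$\operatorname{dist}(\mathcal W^{(t)},\mathcal W^*)\le\rho_t,\qquad\|\widehat\ell^{(t)}-\ell\|\le8\rho_t.\tag{9}$$

**Base case.** The empty list has distance $K=\rho_0$, and $\|\ell\|\le K$.

**Induction step.** Condition on the earlier batches, and write $\mathcal W=\mathcal W^{(t)}$. The noise contributes nothing to $\mathbb E[r_nH_n^{(k)}]$. Neither does a linear function of $z_n$, because the $k\ge2$ groups are independent and centered. Therefore
$$M_k-\Gamma_k(\mathcal W^*)=\operatorname*{avg}_n\Big(\sum_{(s,w)\in\mathcal W^*}s\,\mathcal D_n(w)-\sum_{(s,w)\in\mathcal W}s\,\mathcal D_n(w)\Big).$$
Apply Lemma 2 to each matched pair, and compare each unmatched filter with $0$. This gives
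$$\|M_k-\Gamma_k(\mathcal W^*)\|_*\le CL^5\beta^{1/42}\rho_t\le\gamma\rho_t=\Delta.\tag{10}$$
The last inequality follows from the bounds on $m$ and $\eta$, once the constant in the theorem is large enough in terms of $C_1$.

By (4), $\Gamma_4(\mathcal W^*)=\sum_j\lambda_jw_j^{\otimes4}$ with $|\lambda_j|=c_0\|w_j\|^{-3}\in[1/R,R]$. Lemmas 4 and 5 now give rank-one tensors with a matching of cost $\lesssim\Delta$. (Lemma 5 is applied with the error bound $R^C\Delta$. Its proof uses the parameter of Subroutine 2 only through $K\zeta^2\lesssim\Delta$.)

We next pass from tensors to filters. Unmatch every pair whose tensor error exceeds $c/R$. There are $\lesssim\Delta$ such pairs. For unit vectors $u,u'$,
$$\|u^{\otimes4}+u'^{\otimes4}\|_F^2\ge2,\qquad\|u^{\otimes4}-u'^{\otimes4}\|_F^2=2-2\langle u,u'\rangle^4\ge\min_\pm\|u\pm u'\|^2 .$$
Each true component has Frobenius norm $c_0\|w_j\|\ge c_0/R$. Hence in each remaining pair the recovered sign is correct, and the errors in length and direction are $\lesssim$ the tensor error. Thus
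$$\operatorname{dist}(\mathcal W^{(t+1)},\mathcal W^*)\le R^{C_1}\Delta=\rho_{t+1}.$$
This inequality fixes $C_1$. There is no circularity, since the exponents in the conclusions of Lemmas 4 and 5 do not depend on $\gamma$.

For the linear part, $\mathbb E[r_nz_n]$ equals $\Sigma'(\ell-\widehat\ell^{(t)})$ plus a vector of norm at most $2\rho_t$, by Cauchy–Schwarz. Lemma 3 estimates its average within $\rho_t$ from a batch of size (8). So
$$\|\widehat\ell^{(t+1)}-\ell\|\le8\eta\rho_t+3\rho_t\le8\rho_{t+1},$$
which proves (9).

**Orientation.** Let $\rho=\rho_{t_{\max}}\le\varepsilon/(60\kappa)<1$. All filters are now matched. After relabeling, $\widehat s_j=s_j$ and $\sum_j\|\widehat w_j-\epsilon_jw_j\|\le\rho$ for some signs $\epsilon_j$. The matrix of the $\widehat w_j$ has least singular value at least $1/(6\kappa)$, and
$$\Big\|\widehat\ell-\sum_js_j\epsilon_j\widehat w_j\Big\|\le9\rho.$$
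The least-squares coefficients therefore satisfy $|c_j-s_j\epsilon_j|\le54\kappa\rho<1$. Step 4 finds every $\epsilon_j$, and $\operatorname{err}(\widehat W)\le2\|\Sigma'\|^{1/2}\rho\le\varepsilon$.

Finally, take $p'=p/(8t_{\max})$ and a union bound. Since $\rho_t\ge\varepsilon/(120\kappa)$, the assumption on $|\Omega|$ supplies $4t_{\max}$ batches of size (8). The assumption also makes $t_{\max}$ and the loop counts in Subroutine 2 polynomial in $N$ and $d$. All tensors have at most $d^5$ entries, so the running time is polynomial. ∎

### A.1 Proof of Lemma 2

Differentiating in $w$ produces a sign function, which we split into a smooth part and a part concentrated near the origin. Lemma 6 treats the first part and Lemma 7 the second. We drop the index $n$ and fix a unit vector $e$. Symmetrization does not increase the nuclear norm, and $\alpha_i\ge c$. It therefore suffices to work with $H=g_1\otimes\cdots\otimes g_k$.

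**Lemma 6.** *For $2\le k\le5$, let $J(\omega)=\mathbb E[\exp(\mathrm i\langle\omega,z\rangle)\langle e,z\rangle H]$. Let $J_0$ be the same expression for standard Gaussian $g_i$. The real and imaginary parts of $J(\omega)-J_0(\omega)$ have nuclear norm at most $C\beta\|\omega\|^{k-1}(1+\|\omega\|)^3$.*

*Proof.* Let $\chi_i$ be the characteristic function of $g_i$, and let $\chi_0(\omega)=\exp(-\|\omega\|^2/2)$. Write $g_i=\sum_uc_ux_u$, where $\sum_uc_u^2=1$ and $|c_u|\le Cm^{-1/2}$.

For unit vectors $e',e''$, apply Lindeberg's replacement argument to the function $\langle e',g\rangle\langle e'',g\rangle\exp(\mathrm i\langle\omega,g\rangle)$. That is, replace the $x_u$ by $\mathcal N(0,\Sigma')$ vectors one at a time. Taylor terms of order at most two cancel. Each term of the third derivative is bounded by a product of at most five linear forms, of which at most three involve $\omega$. The hybrid sums also satisfy (7). By Hölder's inequality, the total error is at most
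$$CL^5(1+\|\omega\|)^3\sum_u|c_u|^3\le CL^5m^{-1/2}(1+\|\omega\|)^3 .$$
The Hessian of $\exp(-\omega^T\Sigma'\omega/2)$ is within $C\eta$ of $\nabla^2\chi_0$, uniformly in $\omega$. All the gradients vanish at $0$, so integrating along a segment gives the second of the bounds
$$\|\nabla^2(\chi_i-\chi_0)(\omega)\|\le C\beta(1+\|\omega\|)^3,\qquad\|\nabla(\chi_i-\chi_0)(\omega)\|\le C\beta\|\omega\|(1+\|\omega\|)^3.$$
Also $\|\nabla^2\chi_i\|\le C$ and $\|\nabla\chi_i(\omega)\|\le C\|\omega\|$, including for $i=0$.

Expand $\langle e,z\rangle=\sum_l\alpha_l\langle e,g_l\rangle$. By independence, $J(\omega)$ is a sum of $k$ rank-one tensors. The $l$-th has the factor $-\alpha_l\nabla^2\chi_l(\alpha_l\omega)e$ in mode $l$, and the factor $-\mathrm i\nabla\chi_i(\alpha_i\omega)$ in every other mode $i$. Replacing these factors by their Gaussian versions one at a time proves the bound. ∎

**Lemma 7.** *Let $k\le4$, let $I$ be an interval, and let $q=\Pr\{\langle u,z\rangle\in I\}$. Then*
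$$\big\|\mathbb E[\mathbf 1_I(\langle u,z\rangle)\langle e,z\rangle H]\big\|_*\le CL^5q^{1/6}.$$

*Proof.* We use a dyadic decomposition in quantile coordinates, as in the lemma of Christ & Kiselev (2001). By randomizing at atoms, write $\langle u,g_i\rangle=F_i^{-1}(t_i)$. Here $F_i^{-1}$ is nondecreasing, $t_i$ is uniform on $(0,1)$, and the pairs $(g_i,t_i)$ are independent. The event becomes $t\in\mathcal S$, where
$$\mathcal S=\Big\{t\in(0,1)^k:\sum_i\alpha_iF_i^{-1}(t_i)\in I\Big\}.$$
This set has volume $q$ and is the difference of two coordinatewise increasing sets.

Partition $(0,1)^k$ into half-open dyadic cubes of side $2^{-r}$. They form at most $k2^{r(k-1)}$ chains parallel to $(1,\dots,1)$. If a cube meets an increasing set, all later cubes in its chain lie inside that set. Hence at most $2k2^{r(k-1)}$ cubes meet both $\mathcal S$ and its complement.

It follows that, up to a null set, $\mathcal S$ is the disjoint union of the maximal dyadic cubes it contains. The parent of a maximal cube meets both $\mathcal S$ and its complement. Together with the volume bound, this shows that the number of maximal cubes of side $2^{-r}$ is at most $2^{rk}\min\{C2^{-r},q\}$.

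For an interval $I'$ of length $2^{-r}$, Hölder's inequality and (7) give
$$\|\mathbb E[\mathbf 1_{I'}(t_i)g_i]\|\le CL\,2^{-5r/6},\qquad\|\mathbb E[\mathbf 1_{I'}(t_i)\langle e,g_i\rangle g_i]\|\le CL^2\,2^{-4r/6}.$$
By independence, one cube contributes $k$ rank-one tensors. Each has norm at most $CL^{k+1}2^{-r(5k-1)/6}\le CL^52^{-rk+5r/6}$, because $k\le4$. The total is at most
$$CL^5\sum_{r\ge0}\min\{C2^{-r},q\}\,2^{5r/6}\le CL^5q^{1/6}.\qquad∎$$

*Proof of Lemma 2.* Evenness and $\mathcal D(0)=0$ are immediate. With $w_t=w+t(w'-w)$ and $\operatorname{sign}(0)=0$,
$$|\langle w',z\rangle|-|\langle w,z\rangle|=\int_0^1\operatorname{sign}(\langle w_t,z\rangle)\langle w'-w,z\rangle\,dt .$$
It is therefore enough to compare $\mathbb E[\operatorname{sign}(\langle u,z\rangle)\langle e,z\rangle H]$ with its Gaussian version for unit $u$ and $e$.

Let $\tau\sim\mathcal N(0,\sigma^2)$ with $0<\sigma\le1$, and define
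$$S(t)=\mathbb E\operatorname{sign}(t-\tau)=\frac1\pi\int_{\mathbb R}\exp(-\sigma^2\nu^2/2)\frac{\sin\nu t}{\nu}\,d\nu .$$
With $S$ in place of the sign, Lemma 6 bounds the difference between the two versions by
$$C\beta\int\exp(-\sigma^2\nu^2/2)|\nu|^{k-2}(1+|\nu|)^3\,d\nu\le C\beta\sigma^{-6}.$$

For fixed $\tau$, the function $\operatorname{sign}(t)-\operatorname{sign}(t-\tau)$ is, up to sign, the sum of the indicators of two intervals inside $[-|\tau|,|\tau|]$. The Berry–Esseen theorem gives $\Pr\{|\langle u,z\rangle|\le|\tau|\}\le C(|\tau|+\beta)$. By Lemma 7 and averaging over $\tau$, replacing the sign by $S$ costs at most $CL^5(\sigma+\beta)^{1/6}$ in either version. Taking $\sigma=\beta^{1/7}$ completes the proof. ∎

### A.2 Proof of Lemma 3

Since $\mathbb E\|S_i\|_F^2\le d'^2\sigma^2$, each matrix is discarded with probability at most $d'/n$. By Cauchy–Schwarz, the truncation moves each mean by at most $\sigma\sqrt{d'/n}$ in spectral norm.

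The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) applies to independent centered matrices $Z_i$ of norm at most $a$, with $\|\sum_i\mathbb EZ_iZ_i^T\|$ and $\|\sum_i\mathbb EZ_i^TZ_i\|$ at most $v$. It gives, with probability $1-p'$,
$$\Big\|\sum_iZ_i\Big\|\le C\Big(\sqrt{v\log(2d'/p')}+a\log(2d'/p')\Big).$$
Apply it to the centered truncated matrices, with $a=2\sigma\sqrt{nd'}$ and $v=nd'\sigma^2$. ∎

### A.3 Proof of Lemma 4

We use the following inequality here and in Appendix E. For a tensor $E$ of order $k\ge3$ and a matrix $U$ with columns $u_j$,
$$\sum_j\|E(\cdot,u_j,\dots,u_j)\|\le\|U\|^{k-1}\|E\|_*.\tag{11}$$
For rank-one $E$ it follows from Cauchy–Schwarz in two of the modes. The general case follows by summation.

**Sampling.** By (3) and (7), $\|r_n\|_{L^4}\le CL\rho+K\varsigma$. Use orthonormal coordinates on the ranges of $\Pi_1$ and $\Pi_2$. In step 3 of the subroutine, regard the tensor as a vector with at most $(8K^3)^4$ entries. Euclidean accuracy $\Delta/(8K^3)^2$ then implies nuclear-norm accuracy $\Delta$.

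In each of the three steps, $u^TS_nv$ is $r_n$ times a sum of at most $(2K)^C$ products $\prod_i\langle e_i,g_i\rangle$, with unit $e_i$ and bounded coefficients. By independence, each product has $L^4$ norm at most $(CL)^4$. Lemma 3 applies with $\sigma=(2KL)^C(\rho+\varsigma)$ and $d'\le(2K)^Cd$. So (8) gives all three accuracies. The final estimate is symmetric by construction.

**The first projection.** Put $M^*=\Gamma_2(\mathcal W^*)$. The estimate is $\widehat M=M^*+E+Z$, with $\|E\|_*\le\Delta$ and $\|Z\|\le\Delta/K$. Since $M^*$ has rank $K$, Weyl's inequality gives
$$\|(I-\Pi_1)\widehat M\|\le\sigma_{K+1}(E)+\|Z\|\le2\Delta/K.$$
The identity $(I-\Pi_1)M^*=(I-\Pi_1)(\widehat M-Z-E)\Pi^*$ then yields $\|(I-\Pi_1)M^*\|_*\le4\Delta$.

The matrix $M^*$ has the same range as $V$, and its nonzero singular values are at least $c_0/R^2$. Thus $\|(I-\Pi_1)V\|_*\lesssim\Delta$. With $e_j=(I-\Pi_1)v_j$,
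$$\sum_j\|e_j\|^2\le\|V\|\,\|(I-\Pi_1)V\|_*\lesssim\Delta .$$

**The second projection.** On the batch of step 2, write $M_4=\sum_l\lambda_lw_l^{\otimes4}+E$. Put $u_j=\Pi_1v_j$. Applying the estimated matrix to $u_j^{\otimes3}$ gives a vector in the range of $\Pi_2$. This vector differs from $\lambda_j(1-\langle w_j,e_j\rangle)^3w_j$ by at most
$$R\|e_j\|^3+\|E(\cdot,u_j,u_j,u_j)\|+R^3\Delta/K.$$
If $\|e_j\|\le1/2$, it follows that
$$\|(I-\Pi_2)w_j\|\lesssim\|e_j\|^2+\|E(\cdot,u_j,u_j,u_j)\|+\Delta/K.$$
If $\|e_j\|>1/2$, this bound is trivial. Summing and using (11) gives $\sum_j\|(I-\Pi_2)w_j\|\lesssim\Delta$. Consequently,
$$\|T-\Gamma_4(\mathcal W^*)\|_*\le2\Delta+4R\sum_j\|(I-\Pi_2)w_j\|\lesssim\Delta.\qquad∎$$

## B. Proof of Theorem 2

We follow the induction of Appendix A with $k=5$, $\ell=0$ and $\eta\le(2LB\kappa)^{-C'}$. Three ingredients change: the bias bound, the conversion from tensors to filters, and the sampling. The characteristic function of the logistic distribution gives
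$$\phi'(t)=\int_{\mathbb R}\varrho(\nu)\exp(\mathrm i\nu t)\,d\nu,\qquad\varrho(\nu)=\frac{\nu}{2\sinh\pi\nu}.$$
Recall that $2\vartheta\le\theta_n\le2B$.

**Bias.** The derivative of $\mathbb E[\psi_n(\langle w,z\rangle)H]$ in a unit direction $e$ is $\theta_n^{-4}\int\varrho(\nu)J(\nu\theta_nw)\,d\nu$. For $\|w\|\le1$, Lemma 6 bounds its nuclear distance from the Gaussian version by
$$C\beta\,\theta_n^{-4}\int\varrho(\nu)(\theta_n|\nu|)^4(1+2B|\nu|)^3\,d\nu\le CB^3\beta .$$
Since $\psi_n(0)=0$, inequality (10) holds with $CB^3\beta$ in place of $CL^5\beta^{1/42}$.

**Conversion.** By Gaussian integration by parts, $\Lambda(\sigma)$ is the batch average of
$$\sigma^5\int\varrho(\nu)\nu^4\exp(-\nu^2\theta_n^2\sigma^2/2)\,d\nu=\int\varrho(\nu/\sigma)\nu^4\exp(-\nu^2\theta_n^2/2)\,d\nu.$$
The function $\varrho$ is even, positive and decreasing on $(0,\infty)$, and $|\varrho'(\nu)|\ge c|\nu|$ on $[-1,1]$. Differentiate the right-hand side in $\sigma$, undo the substitution, and restrict the integrals to $|\nu|\le1/B$ for the lower bounds. For $0<\sigma\le1$ this gives
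$$cB^{-5}\le\Lambda(\sigma)/\sigma^5\le C,\qquad\Lambda'(\sigma)\ge cB^{-7}\sigma^4 .$$
The first bound shows that Lemma 5 applies with $R=(2B\kappa)^C$. The second gives $|\sigma-\|w_j\||\lesssim|\Lambda(\sigma)-\Lambda(\|w_j\|)|$ for all $\sigma\in[0,1]$. Moreover, $\|u-u'\|\le2\|u^{\otimes5}-u'^{\otimes5}\|_F$ for unit vectors. So filter errors are again $\lesssim$ tensor errors, and no orientation step is needed.

**Sampling.** The function $\psi_n$ is $\theta_n^{-4}$-Lipschitz and $|\xi_n'|\le K\theta_n^{-5}$. Hence $\|r_n\|_{L^4}\le CLK\vartheta^{-5}$. Apply Lemma 3 to $r_nH_n^{(5)}$ as a vector in $\mathbb R^{d^5}$, with Euclidean accuracy $\Delta d^{-5/2}$. This implies nuclear-norm accuracy $\Delta$. Since $\Delta\ge\gamma\varepsilon/(120\kappa)$ and $K\le d$, batches of size $(2dLB\kappa/\vartheta)^C\varepsilon^{-2}\log^2(2/p')$ suffice.

The induction and union bound of Appendix A now give (6). ∎

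## C. Proof of Theorem 3

We arrange the filters in pairs. On most neighborhoods the secret cancels within each pair, and these neighborhoods make the instance well conditioned. On one special type of neighborhood, the label is an output bit of the generator. In this appendix $m=1+\delta$, and $k,\mathsf P,\nu,\omega$ are as in Assumption 3.

**Encoding.** Let $\mathcal U=\mathsf P^{-1}(1)$, which is nonempty, and let $K=2|\mathcal U|$. Let $\chi(S)\in\{0,1\}^{k\nu}$ concatenate the one-hot encodings of the entries of $S$. For $u\in\mathcal U$, define $r_u\in[-1,1]^{k\nu}$ by
$$(r_u)_{t,i}=\mathbf 1\{\omega_i=u_t\}-1+1/k.$$
Then $\langle r_u,\chi(S)\rangle$ is one minus the Hamming distance between $\omega_S$ and $u$. Therefore
$$\sum_{u\in\mathcal U}\phi(\langle r_u,\chi(S)\rangle)=\mathsf P(\omega_S).\tag{12}$$

**Features.** A feature has three blocks, of sizes $|\mathcal U|$, $|\mathcal U|$ and $k\nu$. Each node independently takes one of three types with equal probability.

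- A *carrier* has feature $\big(3(m-1)\mathbf 1,\ (3(m-1)-1)\mathbf 1,\ \chi(S)\big)$, for a uniform tuple $S$.
- A *blank* has feature $(-3\cdot\mathbf 1,\ -3\cdot\mathbf 1,\ 0)$.
- A *mask* has feature $M\zeta-\bar x$. Here $\bar x$ is the sum of the means of the other two types, and $\zeta=(\xi,\ \xi+\xi'/(2m),\ \xi'')$.

All entries of $\xi,\xi',\xi''$ are independent and centered. Those of $\xi$ take values in $\{-m,m+1\}$, and the others are random signs.

Write a feature as $M\zeta\mathbf 1\{\text{mask}\}+o$. The offset $o$ is centered, and its norm is bounded in terms of $m$ and $k$ alone. Fix $M\ge10$, independent of $\nu$, so that $\|o\|\le M/(10m)$.

The eigenvalues of $\operatorname{Cov}\zeta$ lie in $[1/(12m^2),\,6m^2]$. Since $\Sigma=\frac13M^2\operatorname{Cov}\zeta+\mathbb Eoo^T$,
$$\tfrac13M^2\operatorname{Cov}\zeta\preceq\Sigma\preceq\tfrac43M^2\operatorname{Cov}\zeta .$$
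The vector $\zeta$ is a linear image of independent centered variables, each bounded by $\sqrt2$ times its standard deviation. Thus $\|\langle e,\zeta\rangle\|_{L^6}\le C\|\langle e,\zeta\rangle\|_{L^2}$ for every $e$. Also $|\langle e,o\rangle|\le M\|\langle e,\zeta\rangle\|_{L^2}$. So Assumption 1 holds with an absolute constant $L$. The distribution does not depend on $\omega$.

**Filters.** Let $\epsilon_0=1/(4KMmk\nu)$, and let $e_u$ denote the standard basis of $\mathbb R^{\mathcal U}$. For each $u\in\mathcal U$, take the two filters
$$(e_u,\ 0,\ \epsilon_0r_u)\qquad\text{and}\qquad(0,\ e_u,\ -\epsilon_0r_u).$$
The singular values of $W^*$ lie in $[1,\sqrt2]$. Hence Assumption 2 holds with $\kappa=C_0m^2$ and $b=CMm$.

**Labels.** Let $(P,Q,h)$ be the sum of the $m$ features in a closed neighborhood, and put $t_u=\epsilon_0\langle r_u,h\rangle$. Then $|t_u|\le1/2$ and
$$Km\,y=\sum_{u\in\mathcal U}\big(\phi(P_u+t_u)+\phi(Q_u-t_u)\big).$$
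Call the neighborhood *special* if it has one carrier and $m-1$ blanks. In that case $P_u=0$ and $Q_u=-1$, so (12) gives $Km\,y=\epsilon_0\mathsf P(\omega_S)$.

In every other neighborhood, $P_u$ and $Q_u$ have the same sign and absolute value at least 1. There are two cases.

- Suppose there are $i\ge1$ masks. The sum of their $\xi_u$ is congruent to $-mi$ modulo $2m+1$, so it is a nonzero integer. Both $P_u$ and $Q_u$ are within $M/2+M/10$ of $M$ times this integer.
- Suppose there are no masks and $i\ne1$ carriers. Then $P_u=3m(i-1)$ and $Q_u=P_u-i$, with $0\le i\le m$.

In both cases $Km\,y=\sum_u\phi(P_u+Q_u)$, which can be computed without $\omega$.

**Reduction.** Suppose a learner and its predictor run in time $(dKb/\varepsilon)^a$. Apply Assumption 3 with $s=3a+1$, and set
$$\varepsilon=\frac{\epsilon_0\sqrt{m3^{-m}}}{20Km}.$$
Both $d$ and $1/\varepsilon$ are $O(\nu)$, while $K$ and $b$ are constants. So the learner runs in time at most $\nu^{3a}$ for large $\nu$, and we stop it at that time.

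Given a challenge, generate features as the learner needs them, using a new challenge tuple for each carrier. Compute the labels by the formulas above, with the challenge bit in place of $\mathsf P(\omega_S)$. At most $m\nu^{3a}<\nu^s$ tuples are used. Now build a random special neighborhood from an unused tuple, and threshold the prediction at $\epsilon_0/(2Km)$. Accept if the result equals the bit of that tuple.

If the bits are independent and fair, we accept with probability $1/2$. If they are pseudorandom, the simulation is exact. A special neighborhood has probability $m3^{-m}$, so by Markov's inequality a successful learner mispredicts the bit with probability at most $1/100$. We then accept with probability at least $0.9\cdot0.99$. The advantage exceeds $1/3$, contradicting Assumption 3. ∎

## D. Proof of Lemma 1

Row $n$ has $D_{nn}\le1+\delta$ nonzero entries, which gives the upper bound. Their squares are $1/(D_{nn}D_{uu})$. Hence $\|a_n\|^2\ge1/(1+\delta)$ and $\|a_n\|_\infty^2\le(1+\delta_{\min})^{-2}$, which gives the lower bound. ∎

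## E. Proof of Lemma 5

The proof follows the four steps of Subroutine 2. Steps 1–3 find the dual vectors, up to scale, with total *squared* error $\lesssim\Delta$. Step 4 is insensitive to these errors at first order, which gives a total error linear in $\Delta$.

We use three facts.

**(a)** Let $\mathcal K$ be a closed convex set that contains $S^*$ and on which $\|\cdot\|_\square\le a$. The projection $\bar S$ of $S$ onto $\mathcal K$ satisfies
$$\|\bar S-S^*\|_F^2\le\langle\bar S-S^*,S-S^*\rangle\le2a\|S-S^*\|_*.$$
The first inequality is the optimality condition of the projection. It also gives $\|\bar S-S^*\|_F\le\|S-S^*\|_F$.

**(b)** For symmetric matrices, $\|f(S)-f(S')\|_F\le\operatorname{Lip}(f)\|S-S'\|_F$. This follows by writing both differences in the two eigenbases.

**(c)** For $r\ge2$, $\|\sum_jc_ju_j^{\otimes r}\|_\square\le\max_j|c_j|\,\|U\|^r$, where $U=[u_j]$. The reason is that, for every $i$, the matrix with columns $u_j^{\otimes i}$ is a column submatrix of $U^{\otimes i}$. For the same reason, its least singular value is at least $\sigma_{\min}(U)^i$.

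Write $E=T-T^*$.

**Step 1: whitening.** Put $\tau=R^{-2}$. For every feasible $U$,
$$\|T[U]-T^*[U]\|_*\le R^{k-1}\Delta,\qquad T^*[U]=\sum_jc_jw_jw_j^T\ \text{ with }|c_j|\le R^k.$$
By (c), the tensor $U^*=\sum_j\lambda_j^{-1}v_j^{\otimes(k-2)}$ is feasible. It gives $T^*[U^*]=WW^T$, and $\Psi(WW^T)=K\tau$.

By Lidskii's inequality, $\Psi$ is 1-Lipschitz in the nuclear norm. So for the optimizer $U$, the matrix $Z^*=T^*[U]$ satisfies $K\tau-\Psi(Z^*)\lesssim\Delta$. The left-hand side is the trace of the positive part $Z_+$ of $\tau\Pi^*-Z^*$. Since $\|v_j\|\ge1$,
$$c_j=v_j^TZ^*v_j\ge\tau-v_j^TZ_+v_j .$$
Set $c_j'=\max\{c_j,\tau\}$ and $Z'=\sum_jc_j'w_jw_j^T$. Then $\sum_j(c_j'-c_j)\le R^2\operatorname{tr}Z_+$, so $\|T[U]-Z'\|_*\lesssim\Delta$.

The nonzero eigenvalues of $Z'$ lie in $[R^{-4},R^k]$. Hence $Q'=f_1(Z')$ is the inverse square root of $Z'$ on its range. Facts (a) and (b) give
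$$\|Q-Q'\|_F^2\lesssim\Delta,\qquad\|Q\|,\|Q'\|\le R^2.\tag{13}$$
The vectors $o_j=\sqrt{c_j'}\,Q'w_j$ are orthonormal. Since $Z'v_j=c_j'w_j$,
$$Q'o_j=v_j/\sqrt{c_j'},\qquad R^{-3}\le1/\sqrt{c_j'}\le R.\tag{14}$$

**Step 2: an orthogonal tensor.** By (c), $\|T^*\|_\square\le R$. By (a), the projection of $T$ is at squared Frobenius distance $\lesssim\Delta$ from $T^*$. Let $F'$ be formed like $F$, but from $T^*$ and $Q'$:
$$F'=\sum_j\frac{\lambda_j}{c_j'}\,o_j^{\otimes2}\big(w_j^{\otimes(k-2)}\big)^T .$$
First replace the projected tensor by $T^*$, and then replace the two copies of $Q$ by $Q'$ one at a time. Using (13) and $\|T^*\|_\square\le R$, we get $\|F-F'\|_F^2\lesssim\Delta$.

Both matrices have spectral norm at most $R^5$. By (c), the nonzero singular values of $F'$ are at least $R^{1-2k}\ge R^{-9}$. Thus $f_2(F'F'^T)$ is the projector $P^*=\sum_jo_j^{\otimes4}$. This tensor is symmetric and has $\|P^*\|_\square=1$. Facts (b) and (a) give
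$$\|P-P^*\|_F^2\lesssim\Delta.\tag{15}$$

**Step 3: rounding.** Let $h_j=\|(P-P^*)(\cdot,\cdot,o_j,o_j)\|_F$ and $\epsilon_j=8h_j+\zeta$. By (15) and the choice of $\zeta$, we have $\sum_j\epsilon_j^2\lesssim\Delta$. Call $j$ *good* if $h_j\le c_1/100$, in which case $\epsilon_j\le c_1/10$. The number of indices that are not good is $\lesssim\Delta$.

*Local convergence.* Let $j$ be good and $o=\pm o_j$. Let $x=o+e$ be a unit vector with $\|e\|\le1/20$. Then $\langle o,e\rangle=-\|e\|^2/2$ and
$$P(\cdot,x,x,x)=P(\cdot,o,o,o+3e)+3P(\cdot,o,e,e)+P(\cdot,e,e,e).$$
This vector is within $2h_j+5\|e\|^2$ of $o$. Normalization at most doubles the distance, so the next iterate is within $4h_j+\|e\|/2$ of $o$. Therefore
$$\|x^0-o\|\le1/20\quad\text{implies that the final iterate is within }\epsilon_j\text{ of }o.\tag{16}$$

*Every good index is proposed.* The squares of the matrix slices of $P$ sum to a matrix of norm at most $\|P\|_\square^2\le1$. The bound for Gaussian matrix series (Tropp, 2015, Theorem 4.1.1) then gives $\mathbb E\|P[G]\|\le\sqrt{2\log(2d)}$.

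Write $G=\xi\,o_jo_j^T+G'$, where $\xi=o_j^TGo_j$ is standard Gaussian and independent of $G'$. By Jensen's inequality, $P[G']$ obeys the same bound. So with probability at least $(2d)^{-C}$,
$$\|P[G']\|\le2\sqrt{2\log(2d)}\qquad\text{and}\qquad\xi\ge10^3\sqrt{2\log(2d)}.$$
On this event, $\|P[G]/\xi-o_jo_j^T\|\le0.003$. By the Davis–Kahan theorem, $x^0$ is within $1/50$ of $\pm o_j$. By (16), the candidate $x$ is within $\epsilon_j$ of $\pm o_j$. It passes test (i), and it passes test (ii) because $P(x,x,x,x)\ge1-h_j-4\epsilon_j$. With probability $1-p'$, such a candidate occurs for every good $j$. We assume this from now on.

*Few accepted vectors are false.* By test (iii), Gram–Schmidt moves each accepted $x$ by at most $2c_1$. The resulting vectors $\tilde x$ are orthonormal, so there are at most $d$ of them, and each has $\langle P,\tilde x^{\otimes4}\rangle\ge1-9c_1$. By (15) and Bessel's inequality, all but $\lesssim\Delta$ of them satisfy
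$$\max_j\langle\tilde x,o_j\rangle^2\ge\langle P^*,\tilde x^{\otimes4}\rangle\ge1-10c_1.$$
The corresponding $x$ is within $\sqrt{20c_1}+2c_1<1/40$ of some $\pm o_j$. Test (iii) allows at most one such $x$ for each $j$. If $j$ is good, test (i) and (16) improve the distance to $\epsilon_j$.

Let $\mathcal J$ be the set of good indices $j$ that have an accepted vector within $\epsilon_j$ of $\pm o_j$, and match them accordingly. Let $K'$ be the number of accepted vectors. We have shown that $K'-|\mathcal J|\lesssim\Delta$.

*Few indices are missed.* Let $\Pi$ project onto the span of all accepted vectors. For $j\in\mathcal J$ we have $\|\Pi o_j\|^2\ge1-\epsilon_j^2$. Hence
$$\sum_{j\notin\mathcal J}\|\Pi o_j\|^2\le K'-|\mathcal J|+\sum_j\epsilon_j^2\lesssim\Delta.$$
If $j\notin\mathcal J$ is good, its candidate must have failed test (iii), so $\|\Pi o_j\|\ge c_1/2$. It follows that $K-|\mathcal J|\lesssim\Delta$.

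**Step 4: extraction.** Let $O'$ have the column $\pm o_j$ in each matched position and zero columns elsewhere. Then $\|O'\|\le1$, and the matrix of accepted vectors is at squared Frobenius distance $\lesssim\Delta$ from $O'$. Clipping does not increase this distance, by (a).

By (13) and (14), the matrix $\widehat V$ of the columns $\widehat v$ has $\|\widehat V\|\le R^2$, and its matched columns satisfy
$$\widehat v_j=\mu_jv_j+e_j,\qquad R^{-3}\le|\mu_j|\le R,\qquad\sum_{j\in\mathcal J}\|e_j\|^2\lesssim\Delta .$$
Put $q_j=T(\cdot,\widehat v_j,\dots,\widehat v_j)$ and $q_j^0=\lambda_j\langle w_j,\widehat v_j\rangle^{k-1}w_j$. For $l\ne j$ we have $\langle w_l,\widehat v_j\rangle=\langle w_l,e_j\rangle$. Since $\|W\|\le1$ and $\|e_j\|\le2R^2$,
$$\|q_j-q_j^0\|\le R\|e_j\|^{k-1}+\|E(\cdot,\widehat v_j,\dots,\widehat v_j)\|\lesssim\Delta_j,$$
where $\Delta_j=\|e_j\|^2+\|E(\cdot,\widehat v_j,\dots,\widehat v_j)\|$. By (11), $\sum_{j\in\mathcal J}\Delta_j\lesssim\Delta$.

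Unmatch the indices with $\Delta_j>R^{-C}$, for a large constant $C$. There are $\lesssim\Delta$ of them. For the remaining indices, $|\langle w_j,\widehat v_j\rangle|\ge R^{-3}/2$, and we have the exact identity
$$\frac{(q_j^0)^{\otimes k}}{\langle q_j^0,\widehat v_j\rangle^{k-1}}=\lambda_jw_j^{\otimes k}.$$
On the segment from $q_j^0$ to $q_j$, both $\|q\|$ and $1/|\langle q,\widehat v_j\rangle|$ are $\lesssim1$. The map $q\mapsto q^{\otimes k}/\langle q,\widehat v_j\rangle^{k-1}$ therefore has Lipschitz constant $\lesssim1$ on that segment. So the output for $j$ differs from $\lambda_jw_j^{\otimes k}$ by $\lesssim\Delta_j$ in Frobenius norm. Summing over $j$ proves the lemma. ∎
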